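# Coordinate projected gradient descent without a Lipschitz full gradient: an exact condition for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cyclic coordinate projected gradient descent for a $C^1$ function on a product of closed convex sets. We assume that the iterates are bounded and that each partial gradient is Lipschitz in its own block, uniformly on bounded sets. The full gradient need not be locally Lipschitz. Under the Kurdyka–Łojasiewicz (KL) property with desingularizing function $\varphi$, we prove that the iterates converge if $\int_0\varphi(s)\,ds/s<\infty$. For three or more blocks and regular $\varphi$ (for instance, definable $\varphi$) this condition is exact: when it fails, there is a problem on which a run spirals forever around a circle of global minimizers. Consequently, for three or more blocks, convergence holds for all such problems definable in an o-minimal structure if and only if the structure is polynomially bounded. We also determine the worst-case KL rates. In particular, the usual linear rate becomes $\exp(-\Theta(k^{1/3}))$. Finally, dividing each stepsize by a computable logarithm restores convergence for every KL function in this setting, and no smaller power of that logarithm does.

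## I. INTRODUCTION

This paper concerns the cyclic block coordinate gradient method for the composite problem

$$\min_{x\in\mathbb R^n}F(x):=h(x)+\phi(x),\qquad h=f+\psi,\tag{1}$$

where $h$ is continuously differentiable, possibly nonconvex and nonseparable, and $\phi$ is the indicator function of a closed convex set $Q=\prod_{i=1}^NQ_i$.

Chorobura, Lupu and Necoara [1] designed an adaptive stepsize for (1) that uses only Lipschitz constants of the partial gradients of $f$ and bounds on the diagonal blocks of $\nabla^2\psi$. This information suffices for descent. Their convergence rates, however, need the further hypothesis that the *full* gradient $\nabla f$ is Lipschitz on bounded sets [1, A.6]. The algorithm never uses that hypothesis. We determine what remains true without it.

*Previous work.* Descent methods that satisfy an angle condition with the full gradient need no Lipschitz hypothesis: bounded iterates converge under a KL inequality [2]. Such an inequality holds for all functions definable in an o-minimal structure [3], [4]. The KL theory of cyclic block methods [5]–[8], like [1], controls the interaction between blocks through a Lipschitz full gradient. The nonconvex complexity bounds of [9] use a Mahalanobis variant of that condition. In contrast, the analysis of randomized coordinate descent in [10] needs only the block constants.

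The known examples of nonconvergence are of a different kind from ours. In Powell's example [11], exact coordinate minimization cycles near nonstationary points and the steps do not tend to zero. The smooth convex examples of Bolte and Pauwels [12] are not constructed in an o-minimal structure. The spirals in [2] and [13] occur on functions without the KL property. Slow rotation of the cyclic method on convex quadratics underlies the lower bound of Sun and Ye [14]. To our knowledge, no bounded nonconvergent run of cyclic gradient descent was known for a definable function with Lipschitz partial gradients.

*Contributions.* Statements (i)–(iv) concern bounded runs with admissible stepsizes (Assumption 2) and block constants that are bounded on bounded sets (Assumption 1).

(i) We prove that the iterates have finite length if the desingularizing function satisfies the Dini condition $\int_0\varphi(s)\,ds/s<\infty$. For $N\ge3$ and regular $\varphi$, convergence cannot be guaranteed without this condition (Theorems 1 and 3). The counterexample works for every continuous admissible stepsize rule, including that of [1], with a starting point that depends on the rule.

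(ii) For $N\ge3$, we characterize the o-minimal structures in which the method always converges. They are exactly the polynomially bounded ones (Theorem 4).

(iii) We find the worst-case rates in function values under the KL inequality with exponent $q$. They are $(\ln^2k/k)^{q/(2-q)}$ for $q\in(1,2)$ and $\exp(-\Theta(k^{1/3}))$ for $q=2$ (Theorems 2 and 5).

(iv) We give a damped stepsize, at the cost of one extra projection, under which the iterates converge for every KL function. Its power of the logarithm cannot be lowered (Theorems 1 and 3).

(v) If the block constants are bounded only along the iterates, as in [1], then both convergence and the rate of [1] can fail for a semialgebraic function (Theorem 6).

*Content.* Section II collects the assumptions and tools. Section III presents the algorithm and its guarantees. Section IV shows that these guarantees are sharp. The longer proofs are in the appendix.

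## II. PRELIMINARIES

Split the identity matrix as $[U_1,\dots,U_N]$, and write $x^{(i)}=U_i^Tx$ and $\nabla_ih=U_i^T\nabla h$. Let $S_F(x)=\operatorname{dist}(0,\partial F(x))$, where $\partial F=\nabla h+N_Q$ on $Q$.

The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\sim b$ if $a/b\to1$. For $s>0$ and $\beta\in[0,1]$ put

$$\ell(s)=\ln(e+1/s),\qquad\omega_\beta(s)=s\,\ell(s)^\beta,\qquad\omega_\beta(0)=0.$$

The function $\omega_\beta$ is increasing, and $\omega_\beta(\tau s)\le\tau\omega_\beta(s)$ for $\tau\ge1$.

**Assumption 1.** The sets $Q_i$ are nonempty, closed and convex, and $h\in C^1(\mathbb R^n)$. For every bounded set $K$ there is $L_K$ such that, for all $i$,

$$\|\nabla_ih(x+U_id)-\nabla_ih(x)\|\le L_K\|d\|\quad\text{whenever }x,\ x+U_id\in K.$$

This holds in the setting of [1] when $f\in C^1$ and its block constants $L_i(x^{\ne i})$ are locally bounded. If a single number $L$ works for all $K$, we call it a *global block constant*.

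**Definition 1.** A *desingularizing function* is a continuous concave function $\varphi$ on some $[0,s_0)$, of class $C^1$ on $(0,s_0)$, with $\varphi(0)=0$ and $\varphi'>0$. Let $F$ equal $F_*$ on a compact set $\Omega$. Then $F$ has the *KL property on $\Omega$ with $\varphi$* if, for some $\epsilon>0$,

$$\varphi'(F(x)-F_*)\,S_F(x)\ge1\tag{2}$$

whenever $\operatorname{dist}(x,\Omega)<\epsilon$ and $0<F(x)-F_*<\epsilon$. As in [1], *exponent $q>1$* means that $F(x)-F_*\le C\,S_F(x)^q$ at these points. This corresponds to $\varphi(s)=Cs^{1-1/q}$.

We call $\varphi$ *regular* if it is $C^2$ near $0^+$ and $s\varphi''(s)/\varphi'(s)$ has a limit, possibly infinite, as $s\downarrow0$. By the monotonicity theorem, every definable $\varphi$ is regular.

An o-minimal structure on the real field is *polynomially bounded* if each definable function of one variable is $O(t^M)$ at $+\infty$ for some $M$. The semialgebraic and globally subanalytic structures are examples. We use three published facts.

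- A proper lower semicontinuous definable function has the KL property, with a definable $\varphi$, on each compact set on which it is finite and constant. See [4], [5], and [7, Lemma 6] for the passage to compact sets.
- The structure $\mathbb R_{\exp}$ generated by the exponential is o-minimal [15].
- An o-minimal structure that is not polynomially bounded defines the exponential [16].

The next estimate is classical in character, since a function with bounded Laplacian has a log-Lipschitz gradient [17, Theorem 3.9]. The appendix gives a short direct proof.

**Lemma 1.** *Under Assumption 1, for every bounded set $K$ there is $C$ such that $\|\nabla h(x)-\nabla h(y)\|\le C\omega_1(\|x-y\|)$ for all $x,y\in K$.*

The logarithm cannot be removed, as the standard example $xy\ln(x^2+y^2)$ shows (see also [18]). Our question is whether the dynamics of the method can exploit it.

## III. COORDINATE PROJECTED GRADIENT ALGORITHM

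We consider a family of methods with a parameter $\beta\in[0,1]$. For $\beta=0$, Step 3 repeats Step 2, and we obtain the coordinate projected gradient descent (CPGD) method of [1].

> **Algorithm 1: CPGD($\beta$).** Take $x_0\in Q$. For $k\ge0$, set $x_{k,0}=x_k$. For $i=1,\dots,N$, with $x=x_{k,i-1}$ and $g=\nabla_ih(x)$:
>
> 1. Choose $H=H_{k,i}>0$.
> 2. Compute $\bar d=\operatorname{proj}_{Q_i}(x^{(i)}-g/H)-x^{(i)}$.
> 3. If $\bar d=0$, set $d=0$. Otherwise set $\hat H=H\,\ell(\|\bar d\|)^\beta$ and $d=\operatorname{proj}_{Q_i}(x^{(i)}-g/\hat H)-x^{(i)}$.
> 4. Set $d_{k,i}=d$ and $x_{k,i}=x+U_id$.
>
> Finally, set $x_{k+1}=x_{k,N}$.

**Assumption 2.** The sequence $(x_k)$ is bounded. Its stepsizes are *admissible*: there are $0<\underline H\le\overline H$ and $\eta\in(0,1)$ such that, at every step, $\underline H\le H\le\overline H$ and

$$h(x+U_id)\le h(x)+\langle g,d\rangle+(1-\eta)H\|d\|^2.\tag{3}$$

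A constant $H>L/2$ is admissible if $L$ is a global block constant.

The adaptive rule of [1] is also admissible on bounded runs. It assumes $\|U_i^T\nabla^2\psi(y)U_i\|\le H_\psi\|y\|^p$ and takes

$$H=H_f+2^{p-1}H_\psi(\|x\|^p+\alpha^p),\qquad H\alpha=\|g\|.$$

Here $H_f$ is bounded and exceeds half the block constant of $f$ by a fixed margin. Since $\|d\|\le\alpha$, Taylor's formula gives (3).

Put $\delta_k=\max_i\|d_{k,i}\|$, and let $\Omega$ be the set of cluster points of $(x_k)$.

**Lemma 2.** *Under Assumptions 1 and 2,*

$$F(x_k)-F(x_{k+1})\ge c\,\delta_k\,\omega_\beta(\delta_k),\qquad S_F(x_{k+1})\le C\,\omega_1(\delta_k).\tag{4}$$

*Moreover, $F(x_k)$ decreases to a limit $F_*$, the function $F$ equals $F_*$ on the compact set $\Omega$, and all points of $\Omega$ are stationary.*

The proof is in the appendix. We write $\Delta_k=F(x_k)-F_*$. If some $\Delta_k$ is zero, then (4) shows that the sequence is eventually constant, so we may assume $\Delta_k>0$ below. The next proof adapts the scheme of [6], [7] to the two different moduli in (4).

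**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $F$ have the KL property on $\Omega$ with $\varphi$. If*

$$\int_0\varphi'(s)\,\ell(s)^{1-\beta}\,ds<\infty,\tag{5}$$

*then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a stationary point.*

For $\beta=0$, Fubini's theorem shows that (5) is the Dini condition $\int_0\varphi(s)\,ds/s<\infty$. For $\beta=1$, every desingularizing function satisfies (5).

*Proof.* For large $k$, (2) and (4) give

$$1/\varphi'(\Delta_k)\le C\omega_1(\delta_{k-1}).$$

By concavity, $s\varphi'(s)\le\varphi(s)\le C$ near zero. Hence $\Delta_k\le C\omega_1(\delta_{k-1})\le C\sqrt{\delta_{k-1}}$, and therefore $\ell(\delta_{k-1})\le C\ell(\Delta_k)$.

Suppose that $\delta_k\ge\delta_{k-1}/2$. Then

$$\Delta_k-\Delta_{k+1}\ge c\,\delta_k\,\omega_\beta(\delta_{k-1})=\frac{c\,\delta_k\,\omega_1(\delta_{k-1})}{\ell(\delta_{k-1})^{1-\beta}}\ge\frac{c\,\delta_k}{\varphi'(\Delta_k)\,\ell(\Delta_k)^{1-\beta}}.$$

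The integrand in (5) is nonincreasing. Thus, whether or not $\delta_k\ge\delta_{k-1}/2$,

$$\delta_k\le\tfrac12\delta_{k-1}+C\int_{\Delta_{k+1}}^{\Delta_k}\varphi'(s)\,\ell(s)^{1-\beta}\,ds.$$

Summing over $k$ gives $\sum\delta_k<\infty$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $F$ have the KL property on $\Omega$ with exponent $q$. Then $x_k$ converges, and:*

*(i) if $q\in(1,2)$, then $\Delta_k=O\big((\ln^{2-\beta}k/k)^{q/(2-q)}\big)$;*

*(ii) if $q=2$, then $\Delta_k\le C\exp(-ck^{1/(3-\beta)})$;*

*(iii) if $q>2$, then $\Delta_k$ tends to zero superlinearly.*

*Proof.* Condition (5) holds for powers, so the iterates converge. For large $k$ we have $\Delta_{k+1}^{1/q}\le C\omega_1(\delta_k)$, and hence $\ell(\delta_k)\le C\ell(\Delta_{k+1})$. By (4),

$$\Delta_k-\Delta_{k+1}\ge c\,\gamma(\Delta_{k+1}),\qquad\gamma(s):=s^{2/q}\,\ell(s)^{\beta-2}.$$

If $q>2$, then $\gamma(s)/s\to\infty$ as $s\downarrow0$, which proves (iii).

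For $q\le2$, the function $\gamma$ is increasing, and as $s\downarrow0$,

$$I(s):=\int_s^1\frac{du}{\gamma(u)}\asymp\begin{cases}s^{1-2/q}\,\ell(s)^{2-\beta},&q<2,\\ \ell(s)^{3-\beta},&q=2.\end{cases}\tag{6}$$

We have $I(\Delta_{k+1})-I(\Delta_k)\ge(\Delta_k-\Delta_{k+1})/\gamma(\Delta_k)$. If $\Delta_{k+1}\ge\Delta_k/2$, the right side is at least $c\gamma(\Delta_k/2)/\gamma(\Delta_k)\ge c$. Otherwise it is at least $\Delta_k/(2\gamma(\Delta_k))\ge c$. Thus $I(\Delta_k)\ge ck$ for large $k$, and (6) gives (i) and (ii). ∎

*Remark 1.* For $N=2$ and $Q=\mathbb R^n$, condition (5) is not needed. In that case $\|\nabla_2h(x_k)\|\le C\omega_\beta(\delta_{k-1})$ and $\|\nabla_1h(x_k)\|\le C\omega_\beta(\delta_k)$. So $S_F(x_k)\le C\omega_\beta(\delta_k)$ whenever $\delta_k\ge\delta_{k-1}/2$, and the proof of Theorem 1 works with the integrand $\varphi'$. An unconstrained counterexample therefore needs at least three blocks.

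## IV. SHARPNESS OF THE CONVERGENCE CONDITIONS

In this section $Q=\mathbb R^6$, identified with $\mathbb C^3$. We regard $x=(z_1,z_2,z_3)$ as a triangle in the plane, with one block for each vertex. Partial gradients are written as complex numbers. Put

$$a=z_2-z_1,\qquad b=z_3-z_2,\qquad m=\tfrac13(z_1+z_2+z_3),$$

$$A=\operatorname{Im}(\bar ab),\qquad D=|a|^2+|b|^2+|a+b|^2.$$

The centroid $m$, the doubled signed area $A$ and the quantity $D$ are invariant under cyclic permutations of the vertices. Also $|A|\le D/2$ and $\nabla_1A=\mathrm ib$. The area is affine in each vertex, so it contributes nothing to the block constants.

The idea of the construction is as follows. For $h=P(|m|)+\lambda A$ with large $\lambda$,

$$\nabla_1h=\mathrm i\lambda b+\tfrac13P'(|m|)\,m/|m|.$$

The two terms cancel when the edge $b$ is *tangent* to the level circle of $P$ and has length $v=P'/(3\lambda)$. A run that maintains this cancellation at every step travels along the level circles and descends only slowly. In our examples $\lambda$ tends to infinity along the run, while the block constants stay bounded.

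We first turn this idea into an existence statement. Let $r_*\in\{0,1\}$, and let $P,\lambda,v$ be positive continuous functions on an interval $(r_*,\bar r]$. Call $x$ an *$r$-triangle* if $|z_1|=r$ and both $|a|$ and $|b|$ lie in $[v(r)/2,\,2v(r)]$. In the following conditions, limits are taken as $r\downarrow r_*$.

- **C.1.** The function $P$ is increasing, $P\to0$, $v=o(r-r_*)$ and $\ell(v)^\beta=o(\lambda)$. Moreover, $P(r')\sim P(r)$ and $v(r')\sim v(r)$ uniformly for $|r'-r|\le4v(r)$.
- **C.2.** Uniformly over $r$-triangles, $h(x)\sim P(r)$ and
$$\nabla_1h(x)=\lambda(r)\big(\mathrm ib+v(r)z_1/r+o(v(r))\big).$$
- **C.3.** There is $L$ such that $\nabla_1h(\cdot,z_2,z_3)$ is $L$-Lipschitz on $\mathbb C$ for every $r$-triangle with $r$ close to $r_*$.

An *$L$-rule* is a choice $H_{k,i}=\mathcal H_{k,i}(x_{k,i-1})$ given by continuous functions $\mathcal H_{k,i}$. We require that on each bounded set, uniformly in $k$ and $i$, their infimum exceeds $L/2$ and their supremum is finite. Constant stepsizes with $H>L/2$ are $L$-rules. So is the adaptive rule of [1] with a constant $H_f>L/2$.

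**Lemma 3.** *Let $h\in C^1(\mathbb C^3)$ be invariant under cyclic permutations and satisfy C.1–C.3. For every $L$-rule there are points $z_t$, $t\ge1$, with $r_t:=|z_t|>r_*$, such that*

$$x_k=(z_{3k+1},z_{3k+2},z_{3k+3})$$

*is a run of CPGD($\beta$) satisfying Assumption 2. Each $y_t=(z_t,z_{t+1},z_{t+2})$ is an $r_t$-triangle to which C.3 applies. With $h_t=h(y_t)$ and $v_t=v(r_t)$,*

$$r_t\to r_*,\qquad z_{t+1}-z_t\sim\mathrm iv_tz_t/r_t,\tag{7}$$

$$h_{t+1}\sim h_t\sim P(r_t),\qquad h_t-h_{t+1}\asymp v_t^2\,\ell(v_t)^\beta.\tag{8}$$

*The same holds when the six real coordinates are updated one at a time.*

The proof, in the appendix, is a fixed point argument. We apply the lemma to

$$h(x)=P(|m|)+A\ln\!\Big(1+\frac{w(|m|)^2}{D}\Big)+(\sqrt D-1)_+^2,\tag{9}$$

where the middle term is zero if $D=0$. The last term serves only to make $h$ coercive. We use three choices of $P$ and $w$.

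- **E.1.** Take $r_*=1$ and a regular $\varphi$ with $s\varphi''(s)/\varphi'(s)\to-1$. Set $w=0$ on $[0,1]$, set $w(r)=\sqrt{\varphi^{-1}(r-1)}$ on a short interval $(1,\bar r]$, and let $P=w^2$.
- **E.2.** Take $r_*=0$ and $q\in(1,2)$. Set $w(r)=r^{q/(2q-2)}$ on $[0,\bar r]$, and let $P=w^2$.
- **E.3.** Take $r_*=0$, $q=2$, $P(r)=r^2$ and $w\equiv1$.

In E.1 and E.2, we continue $w$ beyond $\bar r$ by its tangent line.

**Lemma 4.** *In all three cases, the function (9) is $C^1$ and coercive and has a global block constant $L$. For every $\beta<1$ it satisfies C.1–C.3 with*

$$\lambda=\ln(w^2/P'^2),\qquad v=P'/(3\lambda),$$

*and $\lambda\asymp\ell(P)\asymp\ell(v)$ near $r_*$. Furthermore:*

*(i) In E.1 and E.2, $\min h=0$ and every stationary point is a global minimizer.*

*(ii) In E.1, $h$ has the KL property with a multiple of $\varphi$ on the circle $\mathcal C=\{(z,z,z):|z|=1\}$.*

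*(iii) In E.2 and E.3, $h$ has the KL property with exponent $q$ at the origin.*

The verification is in the appendix. We can now prove the converse of Theorem 1.

**Theorem 3.** *Let $\beta\in[0,1)$, and let $\varphi$ be a regular desingularizing function for which (5) fails. Then there is a coercive function $h\in C^1(\mathbb R^6)$ with the following properties.*

*(i) It has a global block constant $L$, and all its stationary points are global minimizers.*

*(ii) It has the KL property on $\mathcal C$ with a multiple of $\varphi$.*

*(iii) For every $L$-rule, some run of CPGD($\beta$) satisfies Assumption 2, has $h(x_k)\downarrow\min h$, and has the whole circle $\mathcal C$ as its cluster set.*

*This holds both for three blocks of size two and for six scalar blocks.*

*Proof.* Let $\kappa=\lim_{s\downarrow0}s\varphi''(s)/\varphi'(s)$. If $\kappa<-1$, then $\varphi'$ is not integrable at zero, which is impossible. If $\kappa>-1$, then (5) holds. Hence $\kappa=-1$, and

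$$\varphi'(s)=s^{-1+o(1)},\qquad\varphi'(\tau s)/\varphi'(s)\to1/\tau\quad\text{for each }\tau>0.\tag{10}$$

Take $h$ from E.1. Lemma 4 gives (i) and (ii), and Lemma 3 gives a run with $h(x_k)\downarrow0$.

Put $P_t=P(r_t)$. Since $P'=1/\varphi'(P)$, we have $v_t\asymp1/(\varphi'(P_t)\ell(P_t))$. By (8) and (10), for large $t$,

$$v_t\asymp\varphi'(P_t)\,\ell(P_t)^{1-\beta}(h_t-h_{t+1})\asymp\int_{h_{t+1}}^{h_t}\varphi'(s)\,\ell(s)^{1-\beta}\,ds.$$

Since $h_t\downarrow0$ and (5) fails, $\sum v_t=\infty$.

By (7), the argument of $z_t$ increases by $(1+o(1))v_t$ at step $t$. These increments tend to zero and have infinite sum. Since also $r_t\to1$, the cluster set of $(x_k)$ is $\mathcal C$. ∎

Adding blocks on which $h$ does not depend gives nonconvergence for every $N\ge3$. So, for regular $\varphi$ and $N\ge3$, condition (5) is necessary and sufficient for a convergence guarantee.

For $\beta=0$ and $\varphi(s)=1/\ln(1/s)$, the counterexample near $\mathcal C$ is simply

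$$h=P+A\ln(1+P/D),\qquad P=\begin{cases}e^{-1/(|m|-1)},&|m|>1,\\0,&|m|\le1.\end{cases}$$

**Theorem 4.** *Let $\mathcal S$ be an o-minimal structure on the real field, and fix $N\ge3$. Consider all runs of CPGD($\beta$) with $N$ blocks for which Assumptions 1 and 2 hold and $h,Q$ are definable in $\mathcal S$.*

*(i) For $\beta<1$, all these runs converge if and only if $\mathcal S$ is polynomially bounded.*

*(ii) For $\beta=1$, all these runs converge.*

*(iii) If $\mathcal S$ is polynomially bounded, then every definable $h$ satisfying Assumption 1 has a gradient that is Lipschitz on bounded sets.*

*Proof.* The function $F$ has the KL property on $\Omega$ with a definable $\varphi$, so Theorem 1 gives (ii).

If $\mathcal S$ is polynomially bounded, then $\varphi^{-1}(u)\ge u^M$ for small $u$ and some $M>0$. Thus $\varphi(s)\le s^{1/M}$, and (5) holds.

Otherwise $\mathcal S$ defines the exponential. Take $\varphi(s)=1/\ln\ln(1/s)$, which is concave and regular near zero. After the substitution $u=\ln(1/s)$, the integral in (5) is comparable to

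$$\int^\infty\frac{du}{u^\beta\ln^2u},$$

which diverges for every $\beta<1$. The corresponding function (9) is definable in $\mathcal S$, so Theorem 3 completes the proof of (i).

For (iii), fix a closed ball $K$ and put

$$\mu(s)=s^{-1}\sup\{\|\nabla h(x)-\nabla h(y)\|:x,y\in K,\ \|x-y\|\le s\}.$$

This function is definable, and $\mu\le C\ell$ by Lemma 1. If it were unbounded near zero, it would be continuous and strictly monotone there. Then $u\mapsto1/\mu^{-1}(u)$ would be definable and would grow at least exponentially, a contradiction. ∎

The same construction attains the rates in Theorem 2.

**Theorem 5.** *Let $\beta\in[0,1)$ and $q\in(1,2]$. There is a coercive $h\in C^1(\mathbb R^6)$ that has a global block constant $L$ and the KL property with exponent $q$ at the origin, such that the following holds. For every $L$-rule, some run of CPGD($\beta$) converges to the origin, and for large $k$,*

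$$\Delta_k\asymp\Big(\frac{\ln^{2-\beta}k}{k}\Big)^{\frac q{2-q}}\ \text{ if }q<2,\qquad\ln\frac1{\Delta_k}\asymp k^{\frac1{3-\beta}}\ \text{ if }q=2.$$

*The limit is a global minimizer if $q<2$ and a saddle point if $q=2$.*

*Proof.* Use E.2 or E.3 and Lemma 3. In both cases $P'^2\asymp P^{2/q}$. Hence (8) gives $h_t-h_{t+1}\asymp\gamma(h_t)$ and $h_{t+1}\sim h_t$. It follows that $I(h_{t+1})-I(h_t)\asymp1$, so $I(h_t)\asymp t$. The rates now follow from (6).

In E.3, $h<0$ at small triangles with $m=0$ and $A<0$, so the origin is a saddle point. ∎

The hypotheses of [1] bound the block constants only along the iterates. With this weaker bound, even semialgebraicity does not help.

**Theorem 6.** *There are a semialgebraic function $f\in C^1(\mathbb R^6)$ and a number $L$ with the following properties, for three blocks of size two, $\psi=0$ and $Q=\mathbb R^6$.*

*(i) Each $\nabla_if$ is Lipschitz in its own block, with a finite constant $L_i(x^{\ne i})$. Moreover, $\min f=0$, and $f$ has the KL property on $\mathcal C$ with exponent $q=4/3$.*

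*(ii) For every $L$-rule, there is a bounded run of CPGD($0$) along which all these constants are at most $L$, the cluster set is $\mathcal C$, and $f(x_k)\asymp1/k$.*

The proof is in the appendix. This example satisfies all the hypotheses of [1] except A.6. With A.6, the rate for $q=4/3$ would be $O(1/k^2)$.

*Remark 2.* We do not claim that the starting points given by Lemma 3 are typical. For $\beta=0$ and a fixed constant $H>L/2$, however, one extra variable gives nonconvergence from an open set.

Let $h$ and $x_0$ come from Theorem 3. Choose a semialgebraic $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,3/2]$ and $1$ on $[2,\infty)$. With $\tau$ as a fourth block, put

$$\tilde h(x,\tau)=(1-\chi(\tau/T))\,h(x)+\chi(\tau/T)\tfrac H2\|x-x_0\|^2+\tfrac H4\tau^2.$$

From any point of $\mathbb R^6\times(2T,3T)$, the first cycle sends $x$ to $x_0$ and halves $\tau$. From then on, $x$ follows the nonconvergent run. The function $\tilde h$ satisfies Assumption 1 and is definable whenever $h$ is. For large $T$, its block constants along the run are at most $\max(L,H)<2H$, so the stepsize is admissible.

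## V. CONCLUSIONS

For bounded runs with locally bounded block constants, the Lipschitz hypothesis on the full gradient is redundant in polynomially bounded structures. It cannot be dropped in any other o-minimal structure once there are three blocks. For regular desingularizing functions, the exact replacement is a Dini condition, and the KL rates lose logarithmic factors that we have shown to be unavoidable for undamped steps. A logarithmically shorter step restores convergence for every KL function and improves these worst-case rates. We have not determined whether (5) remains necessary for irregular $\varphi$, or whether three scalar coordinates suffice for nonconvergence.

## APPENDIX

*Proof of Lemma 1.* We may assume that $K$ is a cube. Let $L$ and $M$ be a block constant and a bound for $|h|$ on its $2$-neighborhood. Fix $x\in K$ and signed coordinate vectors $e,e'$ along two different axes. Put $u(s,t)=h(x+se+te')$ on $[0,1]^2$. For $s,t>0$, define

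$$\mu(s,t)=\frac{u(s,t)-u(s,0)-u(0,t)+u(0,0)}{st}=\frac1t\int_0^1\big[\partial_1u(\tau s,t)-\partial_1u(\tau s,0)\big]\,d\tau.$$

Since $\partial_1u$ is $L$-Lipschitz in its first argument, and symmetrically for $\partial_2u$,

$$|\mu(s,t)-\mu(s',t)|\le\frac{L|s-s'|}t,\qquad|\mu(s,t)-\mu(s,t')|\le\frac{L|t-t'|}s.$$

Hence $|\mu(s,s)-\mu(s/2,s/2)|\le3L/2$. Also $|\mu(s,s)|\le16M$ for $s\in[1/2,1]$. Repeated halving gives $|\mu(s,s)|\le C\ell(s)$ for $0<s\le1$.

For $t\le s$ we have $|\mu(s,t)-\mu(s,s)|\le L$. Letting $t\downarrow0$ yields

$$|\partial_2u(s,0)-\partial_2u(0,0)|\le C\omega_1(s).$$

Thus each partial derivative has modulus of continuity $C\omega_1$ along the other axes. Along its own axis it is Lipschitz. For $\|x-y\|\le1$, join $x$ to $y$ by $n$ coordinate segments in $K$. For larger distances, use the boundedness of $\nabla h$ on $K$. ∎

*Proof of Lemma 2.* Consider a step with $\bar d\ne0$. Since $\hat H\ge H$, the monotonicity of the gradient mapping [19, Theorem 10.9] gives $\|d\|\le\|\bar d\|$ and $\hat H\|d\|\ge H\|\bar d\|$. Therefore

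$$\|\bar d\|/\ell(\|\bar d\|)\le\|d\|\le\|\bar d\|.$$

It follows that $\ell(\|\bar d\|)\le\ell(\|d\|)\le\ell(\|\bar d\|)+\ln\ell(\|\bar d\|)\le2\ell(\|\bar d\|)$. Thus

$$\tfrac12H\,\ell(\|d\|)^\beta\le\hat H\le H\,\ell(\|d\|)^\beta.\tag{11}$$

The optimality condition for the projection is

$$-g-\hat Hd\in N_{Q_i}(x^{(i)}+d).\tag{12}$$

It also holds when $\bar d=0$, with $\hat Hd$ read as zero. It implies $\langle g,d\rangle\le-\hat H\|d\|^2$. By (3), the step decreases $F$ by at least $\eta\hat H\|d\|^2$. Together with (11), this proves the first inequality in (4).

By (12),

$$S_F(x_{k+1})\le\sum_{i=1}^N\Big(\|\nabla h(x_{k+1})-\nabla h(x_{k,i-1})\|+\hat H_{k,i}\|d_{k,i}\|\Big).$$

The inner iterates are bounded, and $\|x_{k+1}-x_{k,i-1}\|\le\sqrt N\delta_k$. Lemma 1 and (11) now give the second inequality in (4).

Finally, $F$ is continuous on $Q$ and the run is bounded. So $F(x_k)$ decreases to a finite limit $F_*$, and $F=F_*$ on $\Omega$. By (4), $\delta_k\to0$ and $S_F(x_k)\to0$. Since the graph of $N_Q$ is closed, the cluster points are stationary. ∎

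*Proof of Lemma 3.* **Step 1: the equation of a run.** By cyclic invariance, we may shift the vertices after each update, so that the first vertex is always the one updated. Step $t$ then takes $y_t=(z_t,z_{t+1},z_{t+2})$ to $y_{t+1}$, where $z_{t+3}=z_t+d_t$.

The map $\bar d\mapsto\bar d/\ell(|\bar d|)^\beta$, extended by $0\mapsto0$, is a homeomorphism of $\mathbb R^2$, and likewise of $\mathbb R$. Its inverse $J$ satisfies $|J(d)|\le\omega_\beta(|d|)$. Hence $d_t$ is the unique solution $d$ of

$$\nabla_1h(y_t)+G_t(y_t,d)=0,\tag{13}$$

where $G_t(y,d)=\mathcal H_t(y)J(d)$ and $\mathcal H_t$ is the stepsize function in the shifted coordinates.

For scalar updates, write $d=(d',d'')$. Let $y'$ be obtained by adding $d'$ to the first real coordinate of $y$, and let $\partial_2$ denote the derivative in the second real coordinate. Two consecutive updates are then characterized by (13) with

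$$G_t(y,d)=\big(\mathcal H'_t(y)J(d'),\ \mathcal H''_t(y')J(d'')+\partial_2h(y')-\partial_2h(y)\big),$$

where $\mathcal H'_t$ and $\mathcal H''_t$ are the two stepsize functions.

In both cases $G_t$ is continuous. If $y_t$ is an $r$-triangle with $r$ close to $r_*$ and $|d|\le1$, then C.3 gives

$$|G_t(y_t,d)|\le C\omega_\beta(|d|).\tag{14}$$

If $d$ also solves (13), then C.3 and the definition of an $L$-rule give (3), and

$$h(y_t)-h(y_{t+1})\asymp|d|\,\omega_\beta(|d|).\tag{15}$$

The lower bound in (15) follows from (3) and (11). The upper bound follows from (14) and $h(y_t)-h(y_{t+1})\le|\nabla_1h(y_t)||d|+L|d|^2/2$.

**Step 2: a fixed point.** Decrease $\bar r$ so that $v(r)\le(r-r_*)/4$ on $(r_*,\bar r]$. Extend $v$ and $\lambda$ as constants beyond $\bar r$, and put $V(z)=\mathrm iv(|z|)z/|z|$. The set

$$\mathcal K=\{(\varepsilon_t)_{t\ge1}\in\mathbb C^{\mathbb N}:|\varepsilon_t|\le1/4\text{ for all }t\}$$

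is convex and compact in the product topology. Fix $z_1$ with $|z_1|>r_*$, to be chosen in Step 3. For $\varepsilon\in\mathcal K$, define

$$z_{t+1}=z_t+(1+\varepsilon_t)V(z_t).$$

Each step shrinks $|z_t|-r_*$ by at most the fraction $5/16$, so $r_t>r_*$ for all $t$.

Put $d_t=z_{t+3}-z_t$ and $E_t=\nabla_1h(y_t)+G_t(y_t,d_t)$. Let $\Pi$ be the projection onto the closed disc of radius $1/4$. Define $\mathcal T:\mathcal K\to\mathcal K$ by

$$\mathcal T(\varepsilon)_1=0,\qquad\mathcal T(\varepsilon)_{t+1}=\Pi\Big(\varepsilon_{t+1}-\frac{E_t}{\mathrm i\lambda(r_t)V(z_t)}\Big).$$

Each component depends continuously on finitely many coordinates of $\varepsilon$. By the Schauder–Tychonoff theorem, $\mathcal T$ has a fixed point. From now on $\varepsilon$ is such a point.

In the next estimates, $o(1)$ refers to $r_t\downarrow r_*$ and is uniform in $t$, $\varepsilon$ and $z_1$. By C.1,

$$V(z_{t+j})=(1+o(1))V(z_t),\qquad j=1,2.$$

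So, for $r_t$ close to $r_*$, the point $y_t$ is an $r_t$-triangle, its second edge is $b=(1+\varepsilon_{t+1}+o(1))V(z_t)$, and $2v_t\le|d_t|\le4v_t$. Since $v_tz_t/r_t=-\mathrm iV(z_t)$, condition C.2 gives

$$\nabla_1h(y_t)=\mathrm i\lambda(r_t)V(z_t)\,(\varepsilon_{t+1}+o(1)).$$

By (14) and C.1, $|G_t(y_t,d_t)|=o(\lambda(r_t)v_t)$. Hence the argument of $\Pi$ is $o(1)$.

There is therefore $\hat r\in(r_*,\bar r)$, independent of $z_1$, such that $\Pi$ acts as the identity whenever $r_t\le\hat r$. For such $t$, the fixed point equation gives

$$E_t=0,\qquad\varepsilon_{t+1}=o(1).\tag{16}$$

In particular, step $t$ is a true step of the algorithm.

**Step 3: the sequence stays in the region $r\le\hat r$.** Decrease $\hat r$ so that $r_t\le\hat r$ also implies

$$r_{t+1}\le\bar r,\qquad P(r_{t+1})\le2P(r_t),\qquad P(r_t)/2\le h_t\le2P(r_t).$$

Choose $z_1$ with $r_1<\hat r$ and $8P(r_1)<P(\hat r)$.

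Suppose that $r_s\le\hat r$ for all $s\le t$. By (15) and (16), $h_t\le h_1$. Thus

$$P(r_{t+1})\le2P(r_t)\le4h_t\le4h_1\le8P(r_1)<P(\hat r),$$

and so $r_{t+1}<\hat r$. By induction, the whole sequence is a bounded run with admissible stepsizes.

Since $h_t>0$, estimate (15) gives $\sum v_t^2<\infty$. The function $v$ is positive and continuous on $(r_*,\hat r]$, so $r_t\to r_*$. Now (16) gives $\varepsilon_t\to0$, which proves (7). Finally, (8) follows from C.1, C.2, (15) and $|d_t|\asymp v_t$. ∎

*Proof of Lemma 4.* **Step 1: the radial functions.** In E.1, (10) gives $P'=1/\varphi'(P)=P^{1+o(1)}$, and

$$P''=-\frac{P\varphi''(P)}{\varphi'(P)}\cdot\frac{P'^2}P\longrightarrow0.$$

In E.2 and E.3, $P=r^{q/(q-1)}$ near zero, with an exponent that is at least $2$. Thus, in all cases, $P'$ and $\sqrt P$ are Lipschitz near $r_*$, and

$$P'\le C\sqrt P,\qquad P'\le C(r-r_*).$$

The functions $P(|m|)$ and $w(|m|)$ are $C^1$ in $x$. Away from $|m|\in\{r_*,\bar r\}$ they are $C^2$, and $\nabla^2P$, $\nabla w$ and $w\nabla^2w$ are bounded. This uses $ww''=P''/2-w'^2$ in E.1 and E.2.

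Substitution in the definitions of $\lambda$ and $v$ gives $\lambda\asymp\ell(P)\asymp\ell(v)\to\infty$. In E.2 this uses $q/(q-1)>2$. Consequently, $v$ is $o(P')$, $o(\sqrt P)$ and $o(r-r_*)$.

By the Lipschitz bounds above, $P$ and $P'$ change by a factor $1+o(1)$ over distances $O(v)$. The same is then true of $w$, $\lambda$ and $v$. Since $\beta<1$, we also have $\ell(v)^\beta=o(\lambda)$. This proves C.1.

**Step 2: block constants.** Regard $w$ for the moment as an independent variable, and put

$$\Lambda=\ln(D+w^2)-\ln D,\qquad\Gamma=A\Lambda.$$

Where $D>0$, the derivatives of $\Lambda$ of order $j=1,2$ in $(x,w)$ are $O(D^{-j/2})$. Also $|A|\le D/2$ and $\|\nabla A\|\le C\sqrt D$. Hence

$$\nabla\Gamma=\Lambda\nabla A+O(\sqrt D),\qquad\nabla^2\Gamma=\Lambda\nabla^2A+O(1),\tag{17}$$

$$|\Gamma|\le w^2/2,\qquad|\partial_w\Gamma|=\frac{2|A||w|}{D+w^2}\le\min\Big(|w|,\frac D{|w|}\Big).\tag{18}$$

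As $D\to0$, both $\Gamma/\sqrt D$ and $\nabla\Gamma$ tend to zero, locally uniformly in $w$. So $\Gamma$, and therefore $h$, is $C^1$.

The diagonal blocks of $\nabla^2A$ vanish. By the chain rule, (17), (18) and Step 1, the diagonal blocks of $\nabla^2h$ are uniformly bounded outside the sets

$$D=0,\qquad D=1,\qquad|m|=r_*,\qquad|m|=\bar r.$$

A line parallel to a block meets these sets in finitely many points. Since $\nabla h$ is continuous, $h$ has a global block constant. This also gives C.3. Coercivity follows from (9) and the first bound in (18).

**Step 3: condition C.2.** On an $r$-triangle we have $D\asymp v^2$ and $m=z_1+O(v)$. Hence

$$\Lambda=\lambda+2\ln\lambda+O(1)\sim\lambda.$$

In E.1 and E.2, (18) gives $|w'\partial_w\Gamma|\le DP'/(2P)=o(P')$. In E.3 this term is zero. By (17),

$$\nabla_1h=\mathrm i\Lambda b+\tfrac13P'(|m|)\frac m{|m|}+O(v)+o(P').$$

Since $P'=3\lambda v$, this is the required expansion. Also $|\Gamma|\le Cv^2\lambda\le CP'^2/\lambda=o(P)$, so $h\sim P(r)$.

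**Step 4: stationary points and the KL property.** Translate all three vertices at unit speed in the direction $m/|m|$. This leaves $A$ and $D$ unchanged. By (18), the derivative of $h$ along this translation is at least $P'/2$. Therefore, in all three cases,

$$\|\nabla h(x)\|\ge cP'(|m|).\tag{19}$$

In E.1 and E.2 we have $P/2\le P+\Gamma\le3P/2$. By (19), a stationary point has $|m|\le r_*$. There $P+\Gamma$ attains its minimum value zero, so its gradient vanishes. Stationarity then forces $D\le1$, and so $h=0$. This proves (i).

In E.1, near $\mathcal C$ and where $h>0$, relation (10) gives

$$\varphi'(h)\ge\varphi'(3P/2)\ge c\varphi'(P)=c/P'.$$

Together with (19), this proves (ii).

In E.2, near the origin, $h\le3P/2\le C(P')^q\le C\|\nabla h\|^q$.

In E.3, (17) gives

$$\nabla_1h-\nabla_2h=3\mathrm i\Lambda(z_3-m)+O(\sqrt D),$$

together with its two cyclic analogues. Since $D=3\sum_j|z_j-m|^2$ and $\Lambda\to\infty$ as $D\to0$, we obtain $\|\nabla h\|\ge c\Lambda\sqrt D$ near the origin. Combined with (19), this yields

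$$h\le|m|^2+D\Lambda/2\le C\|\nabla h\|^2.$$

This proves (iii). ∎

*Proof of Theorem 6.* Put

$$\sigma=\frac{(|m|^2-1)_+}{|m|^2+1},\qquad B=D+\sigma^6,\qquad\Theta=\frac{\sigma^5}B,\qquad f=\sigma^4+A\Theta,$$

with $A\Theta=0$ where $B=0$. The function $f$ is semialgebraic and cyclically invariant. Since $|A\Theta|\le\sigma^5/2$ and $\sigma<1$, we have $\sigma^4/2\le f\le3\sigma^4/2$.

Where $B>0$, the function $\Theta$ is $C^2$, $\|\nabla B\|\le C\sqrt B$ and $\|\nabla^2B\|\le C$. Consequently,

$$\|\nabla\Theta\|\le C\Big(\frac{\sigma^4}B+\frac{\sigma^5}{B^{3/2}}\Big),\qquad\|\nabla^2\Theta\|\le C\Big(\frac{\sigma^3}B+\frac{\sigma^4}{B^{3/2}}+\frac{\sigma^5}{B^2}\Big).\tag{20}$$

Since $\sigma\le B^{1/6}$, it follows that $\|\nabla(A\Theta)\|\le C\sigma^2$. Thus $f\in C^1$.

Next fix $z_2$ and $z_3$, so that $b$ is fixed. If $b=0$, then $A\equiv0$. Otherwise $B\ge|b|^2>0$, $|A|\le|b|\sqrt B$ and $|\nabla_1A|=|b|$. By (20),

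$$\|\nabla^2_{11}f\|\le C+C|b|(1+B^{-2/3}).\tag{21}$$

In both cases $\nabla_1f(\cdot,z_2,z_3)$ is globally Lipschitz.

With $D$ fixed, $|A\,\partial_\sigma\Theta|\le C\sigma^4$. The translation argument for (19) therefore gives $\|\nabla f\|\ge c\sigma^3$ near $\mathcal C$. Hence $f\le C\|\nabla f\|^{4/3}$ there, which proves (i).

Now write $\sigma(r)=(r^2-1)/(r^2+1)$, and take

$$r_*=1,\qquad P=\sigma(r)^4,\qquad\lambda=1/\sigma(r),\qquad v=P'/(3\lambda)\asymp\sigma(r)^4.$$

Condition C.1 is immediate, because $\sigma(r)\sim r-1$.

On an $r$-triangle, $D\asymp\sigma(r)^8$ and $B\sim\sigma(r)^6$, so $\Theta\sim\lambda$. By (20), $\|A\nabla\Theta\|=O(\sigma(r)^4)=o(\lambda v)$. Also $|A\Theta|=o(P)$. This proves C.2.

For C.3, take an $r$-triangle and replace its first vertex by an arbitrary point. The new centroid is within $C(\sqrt D+v)$ of the old first vertex, where $D$ refers to the new triangle. So, for a small constant $c$ and $r$ close to $1$, either $\sqrt D\ge c\sigma(r)$, or the new value of $\sigma$ is at least $\sigma(r)/2$. In both cases $B\ge c'\sigma(r)^6$ for some $c'>0$. Since $|b|\le C\sigma(r)^4$, the right side of (21) is bounded by a constant $L$.

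Lemma 3 with $\beta=0$ gives a bounded run along which the block constants are at most $L$. By (8), $h_t-h_{t+1}\asymp h_t^2$ and $h_{t+1}\sim h_t$. Hence $1/h_{t+1}-1/h_t\asymp1$, so

$$v_t\asymp h_t\asymp1/t.$$

In particular $\sum v_t=\infty$. As in the proof of Theorem 3, the cluster set is $\mathcal C$. ∎
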